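# A 3/2-Approximation for Trip-Vehicle Assignment with Two Requests per Car

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ride-sharing assignment problem of Bei and Zhang, in which $n$ cars in a metric space serve $2n$ requests, two per car, with minimum total driving distance. Bei and Zhang gave a 2.5-approximation, and Luo and Spieksma lowered the ratio to 2. We give a deterministic polynomial-time 3/2-approximation for the original model, where a car collects both passengers before delivering either. We also give a 5/3-approximation that runs in time $O(n^3)$ and applies both to that model and to the variant where a car may serve its passengers one after the other. In this variant, 5/3 is the best ratio for deterministic algorithms that pair the requests without looking at the locations of the cars.

## Introduction

A ride-sharing platform must decide which passengers travel together and which car collects them. The two decisions interact. A shared trip may be short when it begins at one passenger and long when it begins at the other, so the value of a pair depends on where the free cars are.

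Bei and Zhang (2018) captured this interaction in a simple model. There are $n$ drivers and $2n$ requests in a metric space, and each request has a pickup and a drop-off location. Every driver receives two requests, and the total driving distance is to be minimized. In their main model a driver makes both pickups before either drop-off, which leaves four possible routes. They also mention a six-route model, in which a driver may finish one request before starting the other. They showed that the problem is NP-hard and gave a 2.5-approximation. Luo and Spieksma (2020; 2022) obtained ratio 2 for the six-route model, by an argument that also applies to four routes. To our knowledge, no better ratio was known for either model.

In this paper we improve the ratio in both models. All algorithms below are deterministic, assume exactly $2n$ requests, and work in any metric.

| | four routes | six routes | time |
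|---|---|---|---|
| Bei and Zhang | 5/2 | 5/2 | $O(n^3)$ |
| Luo and Spieksma | 2 | 2 | $O(n^3)$ |
| Algorithm 1 | **5/3** | **5/3** | $O(n^3)$ |
| Algorithm 2 | **3/2** | not claimed | polynomial |

The earlier matching-based analyses move the drivers to an even split between the two pickups of every pair. This is wasteful when one request is long and the other lies near its destination. Our analyses route part of this movement through the drop-off locations, where the contributions of two different pairings cancel. Doing so in a fixed proportion gives Algorithm 1. For six routes, we show that no deterministic algorithm that forms its pairs without looking at the drivers has a better ratio. Algorithm 2 takes its pairs from a linear program that includes the drivers, and its analysis adapts the proportion to each request.

## Related Work

The closest work is that of Bei and Zhang (2018) and Luo and Spieksma (2020; 2022). We keep the former's scheme of pairing requests first and assigning drivers second. From the latter we take the idea of averaging the two pickup orders of a pair. Luo and Spieksma also prove a ratio of 7/5 for six routes when every pickup coincides with its drop-off, and they treat a latency objective. We do not improve those results. Their algorithms extend those of Goossens et al. (2012) for the two-to-one assignment problem, a relative of metric three-dimensional assignment (Crama and Spieksma 1992).

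Other work changes the number of requests or seats. Li, Li, and Lee (2020) consider instances in which the number of requests is not twice the number of drivers. Luo et al. (2022) and Zhao, Xiao, and Su (2026) study groups of $k$ requests per vehicle. The latter obtain ratio $O(\sqrt{k})$ when all seats are filled. Martínez Mori and Samaranayake (2020) apply randomized rounding to a trip-vehicle assignment problem with general costs.

Two of our tools are standard. Lemma 4 is a form of Kantorovich–Rubinstein duality. Decomposing a fractional solution and returning the best completion of its parts is the "best-of-many" method that An, Kleinberg, and Shmoys (2015) used for the path TSP.

## Preliminaries

Let $V$ be a finite set of locations. The distance $w$ on $V$ is rational, nonnegative and symmetric, has $w(v,v)=0$, and satisfies the triangle inequality. We write $w(v_1,\dots,v_p)$ for the length of the path through $v_1,\dots,v_p$, and $x_+$ for $\max\{x,0\}$. A function $\pi:V\to\mathbb R$ is a *potential* if $|\pi(v)-\pi(v')|\le w(v,v')$ for all $v,v'$.

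**Problem formulation.** Driver $k\in D=\{1,\dots,n\}$ starts at $d_k$. Request $i\in R=\{1,\dots,2n\}$ goes from $s_i$ to $t_i$. For distinct $i,j$, let $u_{ij}$ be the length of the best trip that serves both requests and starts at $s_i$. In the *four-route model*,
$$u_{ij}=\min\{w(s_i,s_j,t_i,t_j),\ w(s_i,s_j,t_j,t_i)\}.$$
In the *six-route model*, the minimum also includes $w(s_i,t_i,s_j,t_j)$. In both models,
$$cost(k,\{i,j\})=\min\{w(d_k,s_i)+u_{ij},\ w(d_k,s_j)+u_{ji}\}.$$

A *pairing* is a perfect matching on $R$. An *allocation* consists of a pairing and a bijection between the drivers and its pairs. Its cost is the sum of the $n$ resulting terms $cost(k,\{i,j\})$, and $OPT$ is the minimum cost of an allocation.

We write $C(P)$ for the minimum cost of an allocation with pairing $P$. Such an allocation is a minimum weight perfect matching between $D$ and $P$. Minimum weight perfect matchings on $O(n)$ vertices can be found in time $O(n^3)$ (Gabow 1990).

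**Notation for trips.** Put
$$\ell_i=w(s_i,t_i),\quad \delta_{ij}=w(s_i,s_j),\quad \tau_{ij}=w(t_i,t_j),\quad c_{ij}=w(s_j,t_i),\quad b_{ij}=\min\{c_{ij},\ell_j\}.$$
The shorter of the two trips that begin with $s_i,s_j$ has length $\delta_{ij}+b_{ij}+\tau_{ij}$. Since $b_{ji}=\min\{w(s_i,t_j),w(s_i,t_i)\}$, the triangle inequality gives
$$\max\{c_{ij},\ell_j\}\le b_{ij}+\tau_{ij},\qquad b_{ji}\le \delta_{ij}+b_{ij},\qquad b_{ji}\le \ell_i. \tag{1}$$
A request is *null* if its pickup and drop-off locations coincide.

## A Barrier for Pairing Without the Drivers

Call an algorithm *driver-oblivious* if its pairing depends only on the metric and the requests.

**Theorem 1** *In the six-route model, no deterministic driver-oblivious algorithm has approximation ratio below 5/3.*

**Proof** Take a cycle $o,t_1,o',t_2$ whose four edges have length 2. For $i=1,2$, attach a vertex $s_i$ to $t_i$ by an edge of length 1. Let $w$ be the shortest-path distance. Requests 1 and 2 go from $s_1$ to $t_1$ and from $s_2$ to $t_2$. There are also two null requests at $o$ and two at $o'$. Two drivers start at $s_1$ and $s_2$, and the third starts at either $o$ or $o'$.

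For either placement, $OPT\le 6$. The third driver serves the two null requests at its own location. The driver at $s_i$ serves request $i$ and then a remaining null request, at cost 3.

The algorithm uses the same pairing $P$ for both placements. Whoever the driver is, the pair $\{1,2\}$ costs at least 7, a pair containing exactly one of the requests 1 and 2 costs at least 3, and a pair of null requests at different locations costs at least 4. There are three cases.

- Requests 1 and 2 are paired together. Then some pair of null requests is served by a driver from $s_1$ or $s_2$, at cost at least 3. Hence $C(P)\ge 7+3$.
- Requests 1 and 2 are paired with null requests at different locations. Then $C(P)\ge 3+3+4$.
- Requests 1 and 2 are paired with null requests at the same location, say $o$. Place the third driver at $o$. This driver pays at least 4 for any of the three pairs, and the other drivers pay at least 3 each.

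In every case some placement gives $C(P)\ge 10$. □

## Algorithms

The first algorithm is driver-oblivious. It pairs the requests using the weights
$$A_{ij}=\frac{2u_{ij}+u_{ji}}{3}+\frac{c_{ij}+\ell_j}{6}.$$

> **Algorithm 1** (four or six routes)
>
> 1. Give each pair $\{i,j\}$ the weight $\min\{A_{ij},A_{ji}\}$.
> 2. Find a pairing $P$ of minimum weight.
> 3. Output an allocation with pairing $P$ and cost $C(P)$.

The second algorithm starts from a linear relaxation. The variable $x_{ki}$ indicates that driver $k$ goes first to request $i$. The variable $z_{ij}$, for $i\ne j$, indicates that $i$ and $j$ share a car and that $i$ is picked up first. Let $\mathcal P$ be the convex hull of the incidence vectors of all pairings.
$$
\begin{aligned}
\text{(LP)}\qquad \text{minimize}\quad & \sum_{k,i}w(d_k,s_i)\,x_{ki}+\sum_{i\ne j}u_{ij}z_{ij}\\
\text{subject to}\quad & \sum_i x_{ki}=1 && (k\in D),\\
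& \sum_k x_{ki}=\sum_{j\neq i} z_{ij} && (i\in R),\\
& (z_{ij}+z_{ji})_{\{i,j\}}\in\mathcal P,\qquad x,z\ge0 .
\end{aligned}
$$
Every allocation gives a feasible solution of the same cost, so the optimal value of (LP) is at most $OPT$.

The polytope $\mathcal P$ has a polynomial-time separation algorithm (Edmonds 1965; Padberg and Rao 1982). Hence (LP) can be solved in polynomial time. Moreover, any rational point of $\mathcal P$ can be written in polynomial time as a convex combination of at most $\binom{2n}{2}+1$ pairings (Grötschel, Lovász, and Schrijver 1988).

> **Algorithm 2** (four routes)
>
> 1. Find an optimal solution $(x,z)$ of (LP).
> 2. Write $(z_{ij}+z_{ji})_{\{i,j\}}$ as a convex combination of pairings $P_1,\dots,P_N$, with coefficients $\mu_1,\dots,\mu_N$.
> 3. Compute $C(P_h)$ for every $h$, and output the cheapest of the corresponding allocations.

## Analysis

**Theorem 2** *In both models, with $n$ drivers and $2n$ requests, Algorithm 1 takes time $O(n^3)$ and returns an allocation of cost at most $\frac53 OPT$.*

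**Theorem 3** *In the four-route model, with $n$ drivers and $2n$ requests, Algorithm 2 takes polynomial time and returns an allocation of cost at most $\frac32$ times the optimal value of (LP). In particular, its cost is at most $\frac32OPT$.*

Both proofs use the following formula for $C(P)$.

**Lemma 4** *In both models, for every pairing $P$,*
$$C(P)=\max_{\pi}\Big[\sum_{\{i,j\}\in P}\min\{u_{ij}+\pi(s_i),\ u_{ji}+\pi(s_j)\}-\sum_{k\in D}\pi(d_k)\Big],$$
*where $\pi$ ranges over all potentials.*

**Proof** For every potential we have $w(d_k,s_i)\ge\pi(s_i)-\pi(d_k)$. Summing over an allocation shows that the bracket is at most $C(P)$.

Conversely, duality for the assignment problem gives real numbers $a_k$ for $k\in D$ and $a'_p$ for $p\in P$ such that
$$a'_p\le a_k+cost(k,p)\quad\text{for all }k,p,\qquad \sum_pa'_p-\sum_ka_k=C(P).$$
Define $\pi(v)=\min_k\{a_k+w(d_k,v)\}$. This is a potential, and $\pi(d_k)\le a_k$. For $p=\{i,j\}$,
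$$a'_p\le\min_k\{a_k+cost(k,p)\}=\min\{u_{ij}+\pi(s_i),\ u_{ji}+\pi(s_j)\}.$$
So for this $\pi$ the bracket is at least $C(P)$. □

Whenever a potential $\pi$ is fixed, we write $f_i=\pi(s_i)$ and $g_i=\pi(t_i)$.

### The ratio 5/3

Given a potential, put
$$\varphi_i=\tfrac23f_i-\tfrac16g_i,\qquad B_{ij}=\frac{\delta_{ij}}3+\frac{c_{ij}+\ell_j}{6}.$$
The sum $\sum_i\varphi_i$ does not depend on any pairing. We use it to pass from the algorithm's pairing to an optimal one.

**Lemma 5** *For every potential and all $i\ne j$,*
$$\min\{u_{ij}+f_i,\ u_{ji}+f_j\}\le\varphi_i+\varphi_j+A_{ij}\qquad\text{and}\qquad \varphi_i+\varphi_j\le f_i+B_{ij}.$$

**Proof** The minimum is at most
$$\tfrac23(u_{ij}+f_i)+\tfrac13(u_{ji}+f_j)=\varphi_i+\varphi_j+\frac{2u_{ij}+u_{ji}}3+\frac{(g_i-f_j)+(g_j-f_j)}6 .$$
We also have
$$\varphi_i+\varphi_j=f_i+\frac{f_j-f_i}{3}+\frac{(f_j-g_i)+(f_j-g_j)}6 .$$
Both claims follow from $|f_j-f_i|\le\delta_{ij}$, $|f_j-g_i|\le c_{ij}$ and $|f_j-g_j|\le\ell_j$. □

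**Lemma 6** *In both models, $A_{ij}+B_{ij}\le\frac53u_{ij}$ for all $i\neq j$.*

**Proof** The claim is equivalent to
$$u_{ji}+\delta_{ij}+c_{ij}+\ell_j\le3u_{ij}. \tag{2}$$

Suppose first that $u_{ij}=\delta_{ij}+b_{ij}+\tau_{ij}$. By (1),
$$u_{ji}\le\delta_{ij}+b_{ji}+\tau_{ij}\le2\delta_{ij}+b_{ij}+\tau_{ij}\qquad\text{and}\qquad c_{ij}+\ell_j\le2b_{ij}+\tau_{ij}.$$
So the left side of (2) is at most $3\delta_{ij}+3b_{ij}+2\tau_{ij}\le 3u_{ij}$.

Otherwise we are in the six-route model and $u_{ij}=\ell_i+c_{ij}+\ell_j$. Then
$$u_{ji}\le\ell_j+w(t_j,s_i)+\ell_i\le\ell_j+u_{ij}+\ell_i\qquad\text{and}\qquad\delta_{ij}\le\ell_i+c_{ij}.$$
So the left side of (2) is at most $u_{ij}+2(\ell_i+c_{ij}+\ell_j)=3u_{ij}$. □

**Proof** [of Theorem 2] The running time is that of two matching computations. Let $P$ be the pairing found, and let $\pi$ attain the maximum for $P$ in Lemma 4. Write an optimal allocation as a set $M^*$ of triples $(k,i,j)$, where driver $k$ picks up $i$ first and $j$ second. Then
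$$
\begin{aligned}
C(P)&\le\sum_{\{i,j\}\in P}\min\{A_{ij},A_{ji}\}+\sum_{i\in R}\varphi_i-\sum_{k\in D}\pi(d_k)\\
&\le\sum_{(k,i,j)\in M^*}\big(A_{ij}+\varphi_i+\varphi_j-\pi(d_k)\big)\\
&\le\sum_{(k,i,j)\in M^*}\big(A_{ij}+B_{ij}+f_i-\pi(d_k)\big)\\
&\le\sum_{(k,i,j)\in M^*}\big(\tfrac53u_{ij}+w(d_k,s_i)\big)\ \le\ \tfrac53OPT .
\end{aligned}
$$
The first line uses the first part of Lemma 5 for both orders of each pair. The second uses the minimality of $P$. The third uses the second part of Lemma 5, and the fourth uses Lemma 6. □

### The ratio 3/2

For the rest of this section we work in the four-route model, so $u_{ij}=\delta_{ij}+b_{ij}+\tau_{ij}$. Let $r_{ij}=u_{ji}-u_{ij}=b_{ji}-b_{ij}$ be the cost of reversing the pickup order. By (1),
$$r_{ij}\le\delta_{ij}\qquad\text{and}\qquad r_{ij}\le\ell_i-b_{ij}. \tag{3}$$

Fix the solution $(x,z)$ and the decomposition used by Algorithm 2. Put
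$$X=\sum_{k,i}w(d_k,s_i)x_{ki},\qquad U=\sum_{i\ne j}u_{ij}z_{ij},\qquad y_i=\sum_{j\ne i}z_{ij}.$$
Every point of $\mathcal P$ has degree 1 at each request, so $\sum_{j\ne i}z_{ji}=1-y_i$.

We define a random set $Q$ of ordered pairs. Choose $P=P_h$ with probability $\mu_h$. Then orient each $\{i,j\}\in P$ as $(i,j)$ with probability $z_{ij}/(z_{ij}+z_{ji})$, and as $(j,i)$ otherwise. Let $I_i$ be the indicator that $i$ comes first in its ordered pair, and let $J_i=1-I_i$. Then
$$\Pr[(i,j)\in Q]=z_{ij},\qquad \mathbb E[I_i]=y_i. \tag{4}$$
These marginals are all that we use about the distribution.

We will prove $\mathbb E[C(P)]\le X+\frac32U$. The plan is to express the rounding loss as a sum over ordered pairs, and then to redistribute it so that the pair $(i,j)$ carries at most $u_{ij}/2$. The following two functions on $[0,1]$ govern both steps:
$$
\kappa(y)=\begin{cases}y/2,& 0\le y\le\frac13,\\ \frac13-\frac y2,&\frac13\le y\le\frac23,\\ 0,&\frac23\le y\le1,\end{cases}
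\qquad\qquad
K(y)=\frac{1-y}{y}\,\kappa(y),\quad K(0)=\tfrac12 .
$$
They satisfy
$$yK(y)=(1-y)\kappa(y). \tag{5}$$

**Lemma 7** *For all $y,y'\in[0,1]$:*

*(a) $(\frac12-y)_+\le K(y)\le\frac{1-y}2$ and $0\le\kappa(y)\le\frac y2$.*

*(b) $\kappa(y')\le2K(y)+\frac12(y-y')_+$.*

**Proof** (a) The bounds on $\kappa$ follow from its definition, and they give $0\le K(y)\le(1-y)/2$. For $y\le\frac13$ we have $K(y)=(1-y)/2\ge\frac12-y$. For $\frac13\le y\le\frac12$ we have $K(y)\ge\kappa(y)=\frac13-\frac y2\ge\frac12-y$.

(b) We claim that $2K(y)\ge\frac12(\frac23-y)_+$. For $y\le\frac13$ the left side is $1-y$. For $\frac13\le y\le\frac23$ the right side is $\kappa(y)$, and $2(1-y)/y\ge1$. For $y\ge\frac23$ both sides are zero. This proves the claim, and therefore
$$\kappa(y')\le\tfrac12(\tfrac23-y')_+\le\tfrac12(\tfrac23-y)_++\tfrac12(y-y')_+\le2K(y)+\tfrac12(y-y')_+ .\qquad\square$$

For each request $i$, put
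$$\kappa_i=\kappa(y_i),\qquad K_i=K(y_i),\qquad \alpha_i=\tfrac12-K_i,\qquad\beta_i=\tfrac{1-y_i}2 .$$
Lemma 7(a) gives $y_i/2\le\alpha_i\le\min\{y_i,\frac12\}$. We can therefore choose $\lambda_i\in[\frac12,1]$ with $\alpha_i=\lambda_iy_i$.

For $i\ne j$ and $\alpha,\beta\in[0,1]$, define
$$\theta_{ij}(\alpha,\beta)=\begin{cases}\alpha,&\ell_j\le c_{ij},\\ \beta,&\ell_j>c_{ij},\end{cases}\qquad\qquad H_{ij}(\alpha,\beta)=|\alpha-\beta|\,b_{ij}+\theta_{ij}(\alpha,\beta)\,\tau_{ij}.$$
Given a potential, also define
$$\Delta_{ij}(\alpha,\beta)=\big(f_i+\alpha(g_i-f_i)\big)-\big(f_j+\beta(g_j-f_j)\big).$$
Thus $\Delta_{ij}$ compares the two requests after moving fractions $\alpha$ and $\beta$ of them from their pickups to their drop-offs.

**Lemma 8** *For every potential, $\big|\Delta_{ij}(\alpha,\beta)-(1-\alpha)(f_i-f_j)\big|\le H_{ij}(\alpha,\beta)$.*

**Proof** The expression inside the absolute value equals both
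$$(\alpha-\beta)(g_j-f_j)+\alpha(g_i-g_j)\qquad\text{and}\qquad(\alpha-\beta)(g_i-f_j)+\beta(g_i-g_j).$$
If $\ell_j\le c_{ij}$, use the first form and $|g_j-f_j|\le\ell_j=b_{ij}$. Otherwise use the second form and $|g_i-f_j|\le c_{ij}=b_{ij}$. In both cases $|g_i-g_j|\le\tau_{ij}$. □

The next lemma bounds the rounding loss in terms of
$$L_{ij}=\frac{1-\alpha_i}2(\delta_{ij}+r_{ij})+\Big(\max\{\alpha_i,\beta_j\}-\frac{(y_i-y_j)_+}2\Big)b_{ij}+\theta_{ij}(\alpha_i,\beta_j)\,\tau_{ij}.$$

**Lemma 9** $\ \mathbb E[C(P)]\le X+U+\sum_{i\ne j}z_{ij}L_{ij}$.

**Proof** Fix an outcome $Q$, and let $\pi$ attain the maximum for $P$ in Lemma 4. The constraints of (LP) give
$$\sum_k\pi(d_k)\ge\sum_{k,i}x_{ki}\big(f_i-w(d_k,s_i)\big)=\sum_iy_if_i-X .$$
For $(i,j)\in Q$, bound the minimum in Lemma 4 by the convex combination that gives weight $(1-\alpha_i)/2$ to $u_{ji}+f_j$. This yields
$$C(P)\le X+\sum_{(i,j)\in Q}\Big[u_{ij}+\frac{1-\alpha_i}2\big(r_{ij}-(f_i-f_j)\big)\Big]+\sum_i(I_i-y_i)f_i. \tag{6}$$

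The last sum satisfies the identity
$$2\sum_i(I_i-y_i)f_i=\sum_{(i,j)\in Q}\Delta_{ij}(\alpha_i,\beta_j)-\sum_{i\ne j}z_{ij}\,\Delta_{ij}\big(\lambda_iI_i,\tfrac12J_j\big). \tag{7}$$
To check this, view the right side as a linear form in the quantities $f_i$ and $g_i-f_i$. The coefficient of $f_i$ is
$$(I_i-J_i)-\big(y_i-(1-y_i)\big)=2(I_i-y_i).$$
The coefficient of $g_i-f_i$ is
$$(I_i\alpha_i-J_i\beta_i)-\big(y_i\lambda_iI_i-\tfrac12(1-y_i)J_i\big)=0.$$

Substitute (7) into (6), and apply Lemma 8 to every $\Delta_{ij}$. In the sum over $Q$, the terms in $f_i-f_j$ cancel. In the sum weighted by $z$, we use $f_j-f_i\le\delta_{ij}$. We obtain
$$
\begin{aligned}
C(P)\le X&+\sum_{(i,j)\in Q}\Big[u_{ij}+\frac{(1-\alpha_i)r_{ij}+H_{ij}(\alpha_i,\beta_j)}2\Big]\\
&+\sum_{i\ne j}z_{ij}\,\frac{(1-\lambda_iI_i)\delta_{ij}+H_{ij}(\lambda_iI_i,\frac12J_j)}2 .
\end{aligned}\tag{8}
$$
The potential $\pi$ depended on $Q$, but it does not appear in (8). We may therefore take expectations term by term.

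By (4), $\mathbb E[\lambda_iI_i]=\alpha_i$ and $\mathbb E[\frac12J_j]=\beta_j$. Since $\theta_{ij}$ is linear,
$$\mathbb E\big[\theta_{ij}(\lambda_iI_i,\tfrac12J_j)\big]=\theta_{ij}(\alpha_i,\beta_j).$$
Since $\lambda_i\ge\frac12$, we have $|\lambda_iI_i-\frac12J_j|=\lambda_iI_i+\frac12J_j-I_iJ_j$. Moreover $I_iJ_j\ge0$ and $I_iJ_j\ge I_i-I_j$, so $\mathbb E[I_iJ_j]\ge(y_i-y_j)_+$. Hence
$$\mathbb E\big|\lambda_iI_i-\tfrac12J_j\big|\le\alpha_i+\beta_j-(y_i-y_j)_+ .$$
Finally, $|\alpha_i-\beta_j|+\alpha_i+\beta_j=2\max\{\alpha_i,\beta_j\}$. Using these facts and $\Pr[(i,j)\in Q]=z_{ij}$ in (8) proves the lemma. □

An individual $L_{ij}$ can exceed $u_{ij}/2$. To correct this, each request $i$ receives a credit $K_i\ell_i$ in the pairs where it comes first and pays $\kappa_i\ell_i$ in the pairs where it comes second. By (5), these amounts balance.

**Lemma 10** *For all $i\ne j$, $\ L_{ij}-K_i\ell_i+\kappa_j\ell_j\le\frac12u_{ij}$.*

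**Proof** We omit the subscript $ij$ on $\delta,b,\tau,r$, and write $\theta=\theta_{ij}(\alpha_i,\beta_j)$. We have $(1-\alpha_i)/2=\frac14+\frac{K_i}2$ and $0\le K_i\le\frac12$. By (3),
$$\Big(\frac14+\frac{K_i}2\Big)r\le\Big(\frac14-\frac{K_i}2\Big)\delta+K_i(\ell_i-b).$$
It follows that
$$L_{ij}-K_i\ell_i\le\frac\delta2+\rho\,b+\theta\tau,\qquad\text{where }\ \rho=\max\{\alpha_i,\beta_j\}-\frac{(y_i-y_j)_+}2-K_i. \tag{9}$$

Lemma 7(a) gives $\beta_j+\kappa_j\le\frac12$. We claim that $\rho+\kappa_j\le\frac12$ as well. If $\beta_j\ge\alpha_i$, this holds because $\rho\le\beta_j$. Otherwise $\rho=\frac12-2K_i-\frac12(y_i-y_j)_+$, and the claim is Lemma 7(b).

Now consider two cases.

- If $\ell_j\le c_{ij}$, then $\ell_j=b$ and $\theta=\alpha_i\le\frac12$. So
$$\rho b+\theta\tau+\kappa_j\ell_j=(\rho+\kappa_j)b+\alpha_i\tau\le\tfrac12(b+\tau).$$
- If $\ell_j>c_{ij}$, then $\theta=\beta_j$, and $\ell_j\le b+\tau$ by (1). So
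$$\rho b+\theta\tau+\kappa_j\ell_j\le(\rho+\kappa_j)b+(\beta_j+\kappa_j)\tau\le\tfrac12(b+\tau).$$

Together with (9), either case gives the bound $\frac12(\delta+b+\tau)=\frac12u_{ij}$. □

**Proof** [of Theorem 3] Steps 1 and 2 take polynomial time, as noted above, and Step 3 solves $O(n^2)$ assignment problems. By (5),
$$\sum_{i\ne j}z_{ij}(\kappa_j\ell_j-K_i\ell_i)=\sum_i\ell_i\big((1-y_i)\kappa_i-y_iK_i\big)=0 .$$
Multiplying Lemma 10 by $z_{ij}$ and summing therefore gives $\sum_{i\ne j}z_{ij}L_{ij}\le U/2$. By Lemma 9, the output has cost
$$\min_hC(P_h)\le\mathbb E[C(P)]\le X+\tfrac32U\le\tfrac32(X+U)\le\tfrac32OPT.\qquad\square$$

**Remark.** The constant 3/2 cannot be lowered as long as Steps 1 and 2 may return any optimal solution and any decomposition.

To see this, fix $q\ge2$. Take hubs $o_1,\dots,o_q$ and $2q$ *long* requests with $4q$ distinct endpoints. Join every endpoint to every hub by an edge of length 1, and use shortest-path distances. Put one driver at the pickup of each long request. At each hub, put $2q$ null requests and $q-1$ drivers.

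A pair consisting of a long request and a null request has $u=2$ when the long request comes first, and $u=3$ otherwise. A pair of long requests has $u=6$. So the value of (LP) is at least $4q$. Pairing two long requests with null requests at each hub, and pairing the remaining null requests within their hubs, shows that $OPT=4q$.

Let $P_h$ pair all long requests with the null requests at $o_h$, and pair the other null requests within their hubs. Take the uniform average of $P_1,\dots,P_q$, with the long requests first. The values $y_i$ at each hub sum to $q-1$, so no driver has to move to reach a first pickup. This gives an optimal solution of (LP). However, Lemma 4 with $\pi=w(o_h,\cdot)$ shows that, for every $h$,
$$C(P_h)\ge6q+2q(q-1)-\big(2q+2(q-1)^2\big)=6q-2 .$$
The ratio $(6q-2)/(4q)$ tends to 3/2.

## Concluding Remarks and Open Questions

For $n$ drivers and $2n$ requests in a metric space, we have lowered the approximation ratio from 2 to 3/2 with four routes and from 2 to 5/3 with six routes. The ratio 5/3 needs only two matching computations.

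Three questions remain. The first is whether six routes also admit ratio 3/2. By Theorem 1, a deterministic algorithm would have to use the drivers' locations when forming pairs. The second is whether a more careful rounding of (LP) beats 3/2 with four routes. Our tight example has no integrality gap, so it does not rule this out. The third is whether these ratios can be achieved when the number of requests differs from $2n$. Both of our proofs use the fact that every pairing covers all requests.
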